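# Worst-case limits of calibrating median bilinear models by sequential median regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Santolino (2021) calibrates median bilinear models by a sequence of median linear regressions. We study this procedure in exact arithmetic, started at the least squares fit. In the Lee-Carter form it diverges on an open set of 9 × 21 tables. For every $p>0$ there is a fixed, large table size at which its convergence is undecidable, even when all medians are unique and the table is exactly bilinear outside a fraction $p$ of each row and column. Undecidability extends to two main effects under symmetric tie-breaking. Enforcing descent restores termination, but the exact output is then PSPACE-hard to compute. We also prove that Tukey's median polish is PSPACE-complete on integer tables of odd dimensions.

**MSC:** 62J02, 62F35, 68Q17, 03D35.

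**Keywords:** Extreme values, Lee-Carter model, median polish, undecidability, PSPACE-completeness.

## 1. Introduction

Bilinear models describe a two-way table by main effects and one multiplicative interaction (Gabriel, 1978). A prominent example is the mortality model of Lee and Carter (1992). When some cells hold extreme values, medians are an attractive replacement for means. Gabriel and Odoroff (1984), Croux et al. (2003) and Ke and Kanade (2005) obtain resistant fits by alternating between rows and columns. The additive ancestor of these methods is median polish (Tukey, 1977).

Santolino (2020, 2021) proposes a particularly simple scheme, called strategy B in the second article. Each interaction coefficient is updated by an unweighted median of ratios. Strategy B performed very well in simulations with 1% to 10% of extreme values, but no convergence theorem was given. This article shows how limited any general theorem must be.

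The closest earlier results are of three kinds. Gillis and Vavasis (2018) prove that the best rank-one approximation in absolute error is NP-hard to find, which concerns the optimum and not a particular iteration. Siegel (1983), Kemperman (1984) and Fink (1988) study the termination of median polish and its failure to reach the optimum. Finally, the outputs of the simplex method and of the $k$-means method are PSPACE-complete to compute (Fearnley and Savani, 2015; Roughgarden and Wang, 2016). We know of no published result of this last kind for median polish or strategy B.

We prove three results, in exact arithmetic and with strategy B started at the least squares fit.

1. In the Lee-Carter form, the loss can grow exponentially, and it does so on an open set of tables (Proposition 1).
2. No algorithm can tell the convergent runs from the divergent ones. This holds at a fixed large size, with unique medians, no noise and an arbitrarily small fraction of altered cells (Theorem 1). It extends to two main effects if ties in the additive step are broken symmetrically (Corollary 1).
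3. The natural repairs terminate, but their exact output is PSPACE-hard to compute. For median polish on integer tables of odd dimensions the problem is PSPACE-complete (Theorem 2), although an optimal additive fit is only a linear program.

Two standard devices are borrowed. One is the simulation of machines by piecewise affine maps (Koiran, Cosnard and Garzon, 1994; Siegelmann and Sontag, 1995). The other is the iteration of a Boolean circuit, as in Fearnley and Savani (2015). Our contribution is to make row and column medians carry out these computations.

Section 2 fixes the model and the algorithms. Section 3 constructs the tables, Section 4 proves the results and Section 5 discusses their scope.

## 2. Bilinear regression model and its calibration

The median bilinear model for an $I\times J$ table is

$$Q_{0.5}(y_{ij})=a_i+b_j+c_id_j. \tag{1}$$

Its Lee-Carter form has $b_j=0$. We use this form unless stated otherwise. One iteration of strategy B performs three steps in order:

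$$\begin{aligned}
a_i&\leftarrow \operatorname{med}_j\,(y_{ij}-c_id_j), &&\text{(B1)}\\
c_i&\leftarrow \operatorname{med}_j\,\{(y_{ij}-a_i)/d_j\}, &&\text{(B2)}\\
d_j&\leftarrow \operatorname{med}_i\,\{(y_{ij}-a_i)/c_i\}. &&\text{(B3)}
\end{aligned}$$

For the full model (1), step (B1) is a least absolute error fit of $a_i+b_j$, and $b_j$ is also subtracted in (B2) and (B3). As in Santolino (2021), the coefficients are not recentred between iterations.

That article writes each new coefficient as a multiple of the old one, which is only a change of variable when the old one is nonzero. Our main effects stay bounded, so adding a constant to the table keeps them nonzero if desired.

The *least squares start* takes the main effects from the row means, and also from the column means in model (1). It takes $cd^{\top}$ from the leading singular pair of the residuals. Replacing $(c,d)$ by $(c/L,Ld)$ changes no later fitted value, so uniqueness is understood up to this scaling.

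Let $S_t$ be the sum of absolute errors after $t$ iterations, and let $\eta>0$ be a rational tolerance. We consider three stopping rules:

$$\text{(R1)}\ \ S_{t+1}-S_t\le\eta,\qquad \text{(R2)}\ \ |S_{t+1}-S_t|\le\eta,\qquad \text{(R3)}\ \ S_t-S_{t+1}\le\eta .$$

Rule (R1) is the one printed in Santolino (2021), and (R2) is its two-sided version. Rule (R3) continues only while the loss falls, so it stops within $1+S_0/\eta$ iterations.

The *weighted version* of strategy B uses weights $|d_j|$ in (B2) and $|c_i|$ in (B3). Each of its steps minimizes the loss over one set of coefficients.

*Median polish* starts from $b=0$ and alternates $a_i\leftarrow\operatorname{med}_j(y_{ij}-b_j)$ with $b_j\leftarrow\operatorname{med}_i(y_{ij}-a_i)$.

## 3. Tables with extreme values: construction

### 3.1. Block tables

A number $z$ is a *strict median* of a weighted list if less than half of the mass lies above $z$ and less than half lies below. It is then the unique minimizer of absolute error, so all median conventions and all exact solvers return it. We use two restatements of the definition.

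**(M1)** The mass at $z$ exceeds the absolute difference between the masses above and below $z$.

**(M2)** Suppose that some entries, of total mass $M$, are called active. Suppose that none of the others equals $z$, and that their mass below $z$ minus their mass above $z$ is $2\tau-M$. Then $z$ is a strict median if and only if

$$\text{active mass in }(z,\infty)<\tau<\text{active mass in }[z,\infty).$$

A *block table* has a positive rational weight for each row and column, and a finitely supported probability distribution with rational masses in each cell. It expands into an ordinary table as follows. Let $K$ be a common denominator of the masses. Replace each cell by a $K\times K$ circulant matrix whose rows and columns all have that cell's distribution. Then repeat the block rows and block columns in proportion to their weights.

Coefficients that start constant on blocks remain so under all our algorithms. Each median is that of the weighted mixture along a block row or column.

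**Lemma 1.** *Suppose that $y_{ij}=a_i+c_id_j+E_{ij}$, where $a,c,d$ are constant on blocks, $\sum_jd_j=0$, and $E$ has zero row and column sums within each block. If $\|E\|_F<\|c\|\,\|d\|$, then $(a,c,d)$ is the unique least squares start.*

*Proof.* The row means are the $a_i$. Since $Ed=0$ and $E^{\top}c=0$, the nonzero singular values of $cd^{\top}+E$ are $\|c\|\,\|d\|$ and those of $E$. ∎

### 3.2. Networks

A *network* has finitely many nodes, each carrying two numbers $c_v(t)$ and $d_v(t)$. The nodes are of two types.

An *order node* $v$ has a list of $m$ pairs $(\kappa_e,w_e)$ and a rank $k\le m$. Here $\kappa_e>0$ is rational and $w_e$ is a node. It satisfies $c_v=1/d_v$ and

$$d_v(t+1)=\max\{d_v(t),\ k\text{th smallest of the }\kappa_ed_{w_e}(t)\}. \tag{2}$$

A *shift node* $v$ has two order nodes $u,u'$ as inputs, and a rational constant $\beta$. It satisfies

$$c_v(t+1)=c_v(t)\min\Big\{1,\frac{d_u(t)}{d_{u'}(t)}\Big\},\qquad d_v(t+1)=\frac{\beta+c_v(t)d_u(t)}{c_v(t+1)}. \tag{3}$$

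A run is *$R_0$-regular* if all its values are positive, $d_v(t)>d_v(0)$ for all $v$ and $t\ge1$, and $c_v(t)d_w(t)\le R_0$ for all $v,w,t$.

**Lemma 2.** *Fix a network, a rational $p\in(0,1/2]$ and an integer $R_0$. There are positive integers $I,J,C,\gamma$ with the following property. From any rational initial state that has an $R_0$-regular run and $\max_vd_v(0)>C$, one can compute a rational $I\times J$ table such that:*

*(a) it agrees with an exact Lee-Carter table outside a fraction at most $p$ of each row and column;*

*(b) its least squares start is unique, and from that start strategy B meets only strict medians and nonzero divisors;*

*(c) strategy B reproduces the run of the network, and reaches a fixed point if the network does;*

*(d) $\big|S_t-\gamma\sum_v\{d_v(t)-d_v(0)\}\big|\le C$ for all $t$.*

*Proof.* Each of the $n$ nodes receives a block row and a block column of weight 1.

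*Active atoms.* The following atoms are placed in row $v$. Let $N$ be their total number over all rows, and put $\zeta=p/(16N)$.

| Type of $v$ | Cell | Value | Mass |
|---|---|---|---|
| order | $(v,v)$ | $1$ | $\zeta$ |
| order | $(v,w_e)$, for each $e$ | $1/\kappa_e$ | $\zeta^4$ |
| shift | $(v,u)$ | $0$ | $2\zeta^2$ |
| shift | $(v,u')$ | $0$ | $\zeta^2$ |
| shift | $(v,v)$ | $\beta$ | $\zeta^3$ |

Let $M_v$ be the active mass in row $v$. Put $\tau_v=\zeta+(k-\frac12)\zeta^4$ for an order node and $\tau_v=\frac52\zeta^2$ for a shift node. Then $F_v=2\tau_v-M_v$ equals

$$\zeta+(2k-1-m)\zeta^4\quad\text{or}\quad 2\zeta^2-\zeta^3,$$

respectively. In both cases $\zeta^2<F_v<p/16$.

*Reference row and columns.* Put $g=n(1-p)$ and $\rho=1-3p/2$. Add a row $0$ of weight $g$, and columns $+$ and $-$ of weights

$$\omega_+=g/\rho>n,\qquad \omega_-=\zeta^2/\rho .$$

Their coefficients will be constant in time:

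$$a_0=0,\quad c_0=1,\quad d_+=2\max_vd_v(0),\quad d_-=-\Big(\sum_vd_v(0)+\omega_+d_+\Big)\Big/\omega_- .$$

The weighted sum of the $d_j(0)$ is thus zero. Cell $(0,j)$ holds the single value $d_j(0)$.

Each $c_v(t)$ is nonincreasing. Hence there is an integer $R$, depending only on the network, $p$ and $R_0$, such that $c_v(t)|d_j(t)|\le R$ for all nodes $v$, all columns $j$ and all $t$. Call a non-active value *high* if it is at least $3R$, and *low* if it is at most $-3R$.

*Remaining mass.* In each cell $(v,j)$ of a node row, put mass $1-p$ on the clean value

$$9R-12R\,d_j(0)/d_+ .$$

This value is low in column $+$ and high in every other column. Row $0$ and the clean values form an exact Lee-Carter table, which gives (a).

Divide the unused mass of the cell between one high and one low value. Choose the division so that the high part minus the low part is

- $0$ in a node column;
- $p/2-(F_v-\zeta^2)/\omega_+$ in column $+$;
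- $-p/2$ in column $-$.

Both parts have mass at least $p/4$. By moving one of the two values outwards, we make the mean of the cell equal to $c_v(0)d_j(0)$.

The masses do not depend on the initial state, and the entries of the node rows are bounded independently of it. Since $c_0=1$, Lemma 1 applies once $\max_vd_v(0)$ exceeds a constant. The least squares start is then $(0,c(0),d(0))$.

Define the *excess* of a set of cells as its weighted high mass minus its weighted low mass, clean values included. In row $v$ the excesses are

$$g\ \text{ over the node columns},\qquad -g-F_v+\zeta^2\ \text{ in column }+,\qquad \zeta^2\ \text{ in column }-. \tag{4}$$

*Induction.* Suppose that $c$ and $d$ are as claimed at time $t$. We show that the next iteration gives (2) and (3), with $a_v=0$ at order nodes and $a_v=-c_v(t)d_u(t)$ at shift nodes. At each step the claimed fitted values in node rows lie in $[-2R,2R]$. High entries therefore have positive residuals and low entries have negative residuals.

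*Row 0.* Its residuals vanish on columns of total weight $\omega_++\omega_->n$. So (B1) and (B2) leave it unchanged.

*Step (B1) in row $v$.* By (4), the total excess is $2\zeta^2-F_v$. At an order node the diagonal atom proposes $a_v=1-c_vd_v=0$. It is a strict median by (M1), because

$$|2\zeta^2-F_v|+m\zeta^4=\zeta-2\zeta^2+(2k-1)\zeta^4<\zeta .$$

At a shift node the atom in $(v,u)$ proposes $a_v=-c_vd_u$. It is a strict median because $\zeta^3+(\zeta^2+\zeta^3)<2\zeta^2$.

*Step (B2) in row $v$.* Division by $d_-<0$ reverses the contribution of column $-$. By (4), the non-active mass below the claimed median exceeds that above it by $F_v$. So (M2) applies with $\tau=\tau_v$.

At an order node, a set of active atoms has mass above $\tau_v$ if it contains the diagonal atom and at least $k$ others. Otherwise its mass is below $\tau_v$. The strict median is therefore

$$\min\{c_v,\ k\text{th largest of the }1/(\kappa_ed_{w_e})\},$$

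which is the reciprocal of (2).

At a shift node, the mass is above $\tau_v$ if the set contains both input atoms, and below $\tau_v$ otherwise. These two atoms propose $c_v$ and $c_vd_u/d_{u'}$. The strict median is the smaller one, as in (3).

*Step (B3).* In a node column $w$, the node rows have excess $g$. Row $0$ cancels it exactly, since it proposes $d_w(0)<d_w(t+1)$ with weight $g$. The diagonal atom outweighs all other active atoms of the column: $\zeta>2N\zeta^2$ for an order node, and $\zeta^3>N\zeta^4$ for a shift node. By (M1) it determines $d_w(t+1)$, as in (2) or (3).

In columns $+$ and $-$, each node row has excess of absolute value less than $1-p$. Row $0$ has weight $n(1-p)$, so it keeps $d_+$ and $d_-$ fixed.

This proves (b) and (c). The residuals in node rows are uniformly bounded, and those in cell $(0,w)$ equal $d_w(0)-d_w(t)$. This gives (d). ∎

The negative column is essential. If all $d_j$ have the same sign, (B1) and (B2) balance the same residual signs, and with strict medians (B2) never moves.

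## 4. Results

### 4.1. Divergence on an open set

We begin with an example that can be checked by hand.

**Proposition 1.** *There is a nonempty open set of $9\times21$ tables on which strategy B, in Lee-Carter form and iterated from the least squares start, has exponentially growing loss. At this size, divergence therefore has positive probability whenever the errors have an everywhere positive joint density.*

*Proof.* In each block below, the first row repeats the given pattern across the block. Each further row is shifted cyclically one place to the right.

| | Columns 1–6 | Columns 7–18 | Columns 19–21 |
|---|---|---|---|
| Rows 1–6 | $(4,2,6,6,6,6)$ | $(-1,-1,17)$ | $(1,1,-71)$ |
| Rows 7–9 | $(10)$ | $(8,11,11)$ | $(-58,-61,-61)$ |

We list coefficients by blocks. Lemma 1 gives the start $a=(1,0)$, $c=(4,10)$, $d=(1,1,-6)$, because $\|E\|_F^2=26094<49896=\|c\|^2\|d\|^2$. After $t\ge1$ iterations,

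$$a=(0,0),\qquad c=(4\cdot2^{-t},\,10),\qquad d=(2^t,\ 4/5,\ -29/5).$$

This follows by induction from the numbers of candidates below, at and above each claimed median:

| Step | First iteration | Later iterations |
|---|---|---|
| (B1) and (B2), rows 1–6 | 10, 1, 10 | 10, 1, 10 |
| (B1), rows 7–9 | 6, 6, 9 | 8, 5, 8 |
| (B2), rows 7–9 | 5, 6, 10 | 6, 5, 10 |
| (B3), every column | 4, 1, 4 | 4, 1, 4 |

The lower left block alone gives $S_t\ge180(2^t-1)$.

Mark the cells with entries $4$, $8$ and $-58$. Each column has one marked cell, and it supplies the median in (B3). From the second iteration on, the marked cells are exactly those at the median in (B1), and also in (B2) for rows 7–9.

Now perturb the table slightly. The start and the first iteration change continuously, so the marked cells again have zero residuals after that iteration. As long as the strict inequalities persist, only $c_1,\dots,c_6$ and $d_1,\dots,d_6$ move, and

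$$d_j(t+1)=\frac{y_{jj}-a_j}{y_{j,j+1}-a_j}\,d_{j+1}(t)\qquad(\text{indices modulo }6).$$

The six multipliers are close to 2, and six iterations multiply every one of these $d_j$ by their product. The ratios $d_j(t)/d_k(t)$, $j,k\le6$, are therefore periodic and uniformly close to 1. This preserves the inequalities in the upper left block.

The inequalities in the other blocks hold with a fixed margin in the residuals whenever $0<c_i\le3$ and $d_j\ge3/2$ for $i,j\le6$. So all of them persist, and the loss grows exponentially. ∎

### 4.2. Undecidability

A two-counter machine has finitely many states and two nonnegative integer counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There is a fixed machine $\mathcal M$ for which halting from a given initial configuration is undecidable (Minsky, 1967, Chapter 14). We may assume that the initial state is not the halting state.

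**Theorem 1.** *For every $p>0$ there are $I$ and $J$ with the following property. From an initial configuration of $\mathcal M$ and a rational $\eta>0$, one can compute a rational $I\times J$ table that agrees with an exact Lee-Carter table outside a fraction at most $p$ of each row and column. From the unique least squares start, strategy B in Lee-Carter form meets only strict medians and nonzero divisors. Moreover:*

*(a) if $\mathcal M$ halts, strategy B reaches a fixed point in finitely many iterations;*

*(b) otherwise $S_{t+1}-S_t>\eta$ for every $t$, and $S_t$ grows exponentially.*

*Convergence, boundedness of the loss, and termination under (R1) or (R2) are therefore undecidable on such tables.*

*Proof.* We may take $p$ rational and at most $1/2$.

*Step 1: a monotone circuit.* Give the halting state one transition that changes nothing. Encode a configuration by a vector $x$ with these coordinates:

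- an indicator $z_s$ for each state $s$;
- the numbers $x_i^+=2^{-n_i}$ and $x_i^-=-2^{-n_i}$ for each counter value $n_i$;
- a flag, equal to 0 in the halting state and 1 otherwise;
- the constants 0 and 1.

Let $\pi$ be a transition out of state $s$. According as it is unconditional, requires $n_i=0$ or requires $n_i>0$, the indicator $\chi_\pi$ that it applies is

$$z_s,\qquad \min\{z_s,\max(0,2x_i^+-1)\}\qquad\text{or}\qquad\min\{z_s,2x_i^-+2\}.$$

The transition would replace coordinate $x_k$ by a value $\varphi_{\pi k}\in\{0,1,x_k/2,x_k,2x_k\}$. Exactly one transition applies, so the next configuration is

$$x_k'=\max_\pi\min\{\varphi_{\pi k},\,4\chi_\pi-2\}.$$

Viewed as a circuit of minima, maxima and increasing affine maps of one variable, this formula has all its values in $[-2,2]$. Add 3 to every value, and split each affine map into a multiplication followed by the addition of a constant. The multipliers lie in $\{1/2,1,2,4\}$, so all values now lie in $[1/2,20]$.

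Insert copy gates so that the circuit has $\ell\ge5$ layers, each reading only the previous one. No addition gate is fed by another addition gate. Identify the output layer with the input layer, called layer 0.

Initialize layer 0 at the initial configuration, and the other layers by evaluating the circuit there. Update all gates simultaneously, and write $X_v(t)$ for their values. At time $t$, layer $r<\ell$ holds its values for configuration number $\lceil(t-r)/\ell\rceil$.

Attach a chain of copy gates $h_1,\dots,h_\ell$ to the flag, all initially equal to 4. If $\mathcal M$ never halts they stay at 4, and we put $T=\infty$. Otherwise let $t_0$ be the first time at which layer 0 holds the halting configuration, and put $T=t_0+\ell$. Then $h_r$ drops to 3 at time $t_0+r$, and all these gates are constant from time $T$ on.

Put $\Lambda=100$ and $\delta=\Lambda^{-4}$. Add two further addition gates, the *brakes* $B_1$ and $B_2$, which add $\delta-3$ to $h_{\ell-1}$ and $h_\ell$ respectively. Both start at $1+\delta$. They drop to $\delta$ at times $T$ and $T+1$.

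*Step 2: the network.* Each gate $v$ other than an addition becomes an order node. Its list has a pair $(\Lambda\kappa,w)$ for each input $w$, where $\kappa$ is the gate's multiplier, or 1 if it has none. Its rank selects the minimum or maximum as required. It also receives a *twin* $v^*$, an order node with the same rank and the pairs $(\Lambda^2\kappa,w)$.

An addition gate with input $u$ and constant $\beta$ becomes a shift node with inputs $u,u^*$ and constant $\beta$.

Finally, extend each list of length $m$ by $m$ brake entries, without changing the rank. These entries are $(\Lambda^3,B_1)$ for twins and $(\Lambda^3,B_2)$ for the other order nodes.

Let $L$ be a large integer. We claim that for $t\le T$,

$$d_v(t)=L\Lambda^tX_v(t),\qquad d_{v^*}(t)=\Lambda d_v(t),\qquad c_v(t)=L^{-1}\Lambda^{-t}\ \text{ at shift nodes}. \tag{5}$$

At $t=0$ this defines the initial state. Suppose that (5) holds at some $t<T$. In units of $L\Lambda^t$, the brake entries exceed $\Lambda^3$ and all other entries are at most $20\Lambda^2$. So the brakes do not affect the order statistic in (2). Since $\Lambda X_v(t+1)\ge50\ge2X_v(t)$, the maximum in (2) selects that order statistic.

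At a shift node, (3) divides $c_v$ by $\Lambda$ and gives $d_v(t+1)=L\Lambda^{t+1}\{\beta+X_u(t)\}$. This proves (5).

*Step 3: halting.* Suppose that $T<\infty$. A brake that has dropped contributes $m\ge k$ entries of size $\Lambda^3\delta=1/100$ in the same units. These lie below the current value of any order node, so a node that reads this brake does not move.

In the step from $T$ to $T+1$, the twins therefore stand still while all other nodes advance as before. Since $X_u(T+1)=X_u(T)$, this gives $d_{u^*}(T+1)=d_u(T+1)$ for every twin.

In the next step all order nodes stand still. At a shift node, (3) leaves $c_v$ unchanged and returns the same $d_v$. The network has reached a fixed point.

*Step 4: the table.* In both cases the run is 4000-regular. All values are positive, and up to time $T+1$ we have $c_v(t)\le2L^{-1}\Lambda^{-t}$ and $d_w(t)\le20L\Lambda^{t+1}$. Apart from the brakes, each $d_v$ at least doubles at every step until it stops. A brake grows until it drops, and afterwards its value is at least $L\Lambda^{T-4}>L(1+\delta)$.

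Lemma 2 now supplies the table and proves (a). If $T=\infty$, every $d_v$ at least doubles at every step, so Lemma 2(d) gives

$$S_{t+1}-S_t\ge 2^{t-1}L-2C .$$

Taking $L>4C+2\eta$ proves (b). The network does not depend on the initial configuration or on $\eta$, so neither do $I$ and $J$. ∎

In particular, no computable function of the table bounds the length of those runs that do stop under (R1) or (R2). Such a bound would decide termination.

In the full model, the additive step may have several solutions. Call a rule for choosing the fitted matrix *symmetric* if it commutes with row permutations and with a change of sign. One example is to take the least absolute error fit with the smallest sum of squared errors.

**Corollary 1.** *With a symmetric rule in the additive step, Theorem 1 also holds for strategy B in model (1), with strictness referring to (B2) and (B3).*

*Proof.* Stack the table $Y$ of Theorem 1 on top of $-Y$, and let $i'$ be the row paired with $i$. The fraction of altered cells is unchanged. All row and column means vanish, so the least squares start has zero main effects and interaction coefficients $(c,-c)$ and $d$.

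Suppose that $c_{i'}=-c_i$ for all $i$. The response in the additive step is then invariant under exchanging paired rows and changing sign. By symmetry, $a_{i'}+b_j=-(a_i+b_j)$ for all $i,j$. So $b$ is constant and may be taken to be zero, and the $a_i$ must be the row medians.

Step (B2) preserves $c_{i'}=-c_i$, and (B3) sees each original ratio twice. The run is that of Theorem 1, with twice the loss. ∎

### 4.3. Descent methods and median polish

Termination is restored by using (R3), or by using the weighted version with (R2). The resulting estimate is still hard to compute by any method.

**Theorem 2.** *(a) Given an integer table of odd dimensions and one of its cells, it is PSPACE-complete to decide whether that cell has residual zero when median polish reaches its fixed point.*

*(b) Fix $\eta>0$. On integer tables, the same question about the final residual is PSPACE-hard for strategy B in Lee-Carter form and for its weighted version, started at the least squares fit and stopped by (R2) or (R3). This holds even when all medians are strict.*

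*Proof.* With odd dimensions, the residuals of median polish remain integers, and every change lowers their absolute sum. The algorithm therefore terminates and uses polynomial space. It remains to prove hardness.

*Step 1: additive networks.* Consider nodes $1,\dots,n$ with values $x_v(t)$, and put $x_0(t)=0$. Each node has a list of $m$ pairs $(o_e,w_e)$, with $o_e$ an integer and $0\le w_e\le n$, and a rank $k\le m$. A *rising* node obeys

$$x_v(t+1)=\max\{x_v(t),\ k\text{th smallest of the }x_{w_e}(t)+o_e\}. \tag{6}$$

A *falling* node obeys (6) with $\min$ in place of $\max$. Suppose that $|x_v(t)|\le R$ throughout.

Build a block table with rows and columns $0,\dots,n$, all of weight 1. Cell $(0,0)$ holds the value 0. Row $v\ge1$ has an active atom at 0 of mass $\zeta$ in cell $(v,v)$, and one at $-o_e$ of mass $\zeta^4$ in each cell $(v,w_e)$. Here $\zeta=1/(8N)$, where $N$ counts the active atoms.

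Put $\tau_v=\zeta+(k-\frac12)\zeta^4$ for a rising node and $\tau_v=(k-\frac12)\zeta^4$ for a falling node. Let $F_v=2\tau_v-M_v$ as before, so that $|F_v|<M_v$. Fill the remaining mass with high and low values, with excess $-F_v$ in cell $(v,0)$ and excess zero elsewhere. Choose these values so that each cell in column $j$ has mean $x_j(0)$.

Start the polish from $b=x(0)$. We claim that after $t\ge1$ sweeps, $b=x(t)$ and $a=-x(t)$.

- In row $v\ge1$, (M2) selects the minimum (rising) or the maximum (falling) of $-x_v$ and the $k$th largest of the $-(x_{w_e}+o_e)$.
- In column $v\ge1$, the high and low values cancel and the diagonal atom prevails by (M1).
- In row 0 and column 0, cell $(0,0)$ prevails, because the remaining imbalance is at most $2\sum_vM_v\le1/4$.

This proves the claim, and all medians are strict.

Subtract $x_j(0)$ from column $j$. The same residuals now arise from the standard start $b=0$, and all cell means are zero. Expand with $K=2\zeta^{-4}$ and clear denominators. The result is an integer table $Y$ of even dimensions, computable in time polynomial in the binary descriptions of the network and of $R$.

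A strict median of a list of even length remains strict when one arbitrary value is added. So appending a row and a column of zeros makes the dimensions odd without affecting the old cells.

*Step 2: the reduction.* Take a polynomial-space machine that decides a PSPACE-complete language and repeats its final configuration. For a given input, its configurations have polynomially many bits, say $\lambda$, and one bit records acceptance. One step of the machine is computed by a Boolean circuit of polynomial size. By carrying every bit together with its complement, we may use only AND and OR gates (Goldschlager, 1977).

Layer this circuit and close it into a loop, as in Theorem 1. With $\ell$ layers, its gate values $z_v(t)\in\{0,1\}$ are constant from time $T=\ell2^\lambda$ on. Let $z$ be the final value of the acceptance gate, denoted acc.

Represent a gate with $m$ inputs by a rising node with $x_v(0)=z_v(0)$. Its list has the pair $(1,w)$ for each input $w$, and $m$ copies of $(3T,0)$. Its rank is 1 for AND and $m$ for OR. By induction,

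$$x_v(t)=\min\{t+z_v(t),\,3T\}.$$

All these nodes end at $3T$, so the answer must be recorded earlier. Add a rising node $r$ and a falling node $f$, with $x_r(0)=0$, $x_f(0)=4T$ and

$$\begin{aligned}
x_r(t+1)&=\max\{x_r(t),\min(x_{\rm acc}(t)+1,\ x_f(t))\},\\
x_f(t+1)&=\min\{x_f(t),\max(x_f(t)-1,\ x_r(t))\}.
\end{aligned}$$

For $1\le t\le2T$, induction gives $x_r(t)=t+z_{\rm acc}(t-1)$ and $x_f(t)=4T-t$. At time $2T$ we have $x_r=2T+z\ge x_f=2T$, and neither node moves again.

The active atom in cell $(f,r)$ has final residual $x_f-x_r=-z$ before scaling. We may take $R=4T$, which has polynomially many digits. This proves (a).

*Step 3: strategy B.* Multiply the even table $Y$ by an integer greater than $\eta$. Every sweep that changes anything now lowers the loss by more than $\eta$. Let $H$ be an integer exceeding all $|a_i|$ and $|b_j|$ in the run, and let $J_0$ be the number of columns.

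Add a large integer $D$ to every entry, and append a block column with $d_*=-(n+1)D$. Its cell in row 0 holds $d_*$. Its other cells hold $d_*+H$ and $d_*-H$ in equal proportions. The matrix $E$ of Lemma 1 does not depend on $D$. So a value $D>J_0H$ with polynomially many digits gives the least squares start $a=0$, $c=1$, $d=(D,\dots,D,d_*)$.

In each row, the residuals in the new column are either zero or balanced in sign. Hence (B1) is the row step of the polish. The other $d_j=D+b_j$ are positive, so (B2) keeps $c_i=1$. The weighted step does the same, because

$$(J_0/2-1)(D+H)<(J_0/2+1)(D-H).$$

With $c=1$, both versions of (B3) perform the column step of the polish, and row 0 keeps $d_*$ fixed. The new column contributes a constant to the loss. Both algorithms therefore follow the polish to its fixed point and stop only there. This proves (b). ∎

## 5. Conclusions

Strategy B has no unconditional convergence theorem. A bound on the fraction of extreme values in each row and column, however small, does not supply one. By Theorem 1, no computable condition on the table is both necessary and sufficient for convergence from the least squares start. Enforcing descent guarantees termination, but unless P = PSPACE no polynomial-time algorithm reproduces the exact output. For median polish on integer tables of odd dimensions, this lower bound matches the upper bound.

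These are worst-case results, and they do not contradict the good empirical performance reported by Santolino (2021). The probability in Proposition 1 may be tiny. The tables of Theorem 1 are very large, and only a small share of their columns have negative $d_j$. Theorem 2 concerns exact residuals, not approximations. We leave open whether strategy B converges under light contamination when both signs of $d_j$ are well represented.
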